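\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\TR}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\lin}{\mathrm{lin}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Optimal Tracking in Leader-Follower Networks with Few Links:
Asymptotics for a Class of Linear Quadratic Mean-Field Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers $n$ homogeneous followers that track a randomly moving leader under a long-run quadratic cost with only $m\ll n$ communication links, so that almost all of them are disconnected from the leader. The followers are fully actuated and physically coupled through an invertible mean-field term, and the noises are nondegenerate Gaussian. The leader is autonomous, does not act on the followers, and has the same state matrix as their mean. When this matrix has spectral radius one and $n/m\to\infty$, we find the order of the optimal cost over all graphs and all measurable strategies for every $m\ge1$, and its leading constant for $m\ge n^{1/2+\varepsilon}$. For a random-walk leader the order is $\log(n/m)/\log\log(n/m)$. Thus one link reduces the cost from infinite to sublogarithmic. For $m\ge n^{1/2+\varepsilon}$, the optimum is attained asymptotically by a strategy in which the disconnected followers collectively iterate a chaotic map, and linear strategies are worse by a constant factor, which is exactly $5/4$ in the scalar case. The same sharp results hold for every $m\ge1$ if $m$ followers observe the joint state. For an exponentially unstable leader, the optimal cost is $\exp(\Theta(\sqrt{\log(n/m)}))$.
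\end{abstract}

\section{Introduction}
In vehicle formations, sensor networks and animal groups, a large population often has to follow a reference that few of its members can see~\cite{Olfati,Couzin}. The usual requirement in leader-following consensus is that the communication graph connect every follower to the leader~\cite{Jadbabaie,Olfati}. A fixed graph with $n$ followers then needs at least $n$ links.

Two lines of work relate links to performance. The first is the theory of linear quadratic mean-field teams~\cite{Arabneydi}. Within it, Baharloo, Arabneydi and Aghdam~\cite{Baharloo} obtain a strategy that is within $\mathcal O(1/n)$ of the centralized optimum over a finite horizon and uses exactly $n$ links. They stress that no connected graph has fewer, and that coupling in the dynamics is different from coupling in the information. The second line studies leader selection and sparsity in noisy consensus networks~\cite{Patterson,Fitch,Siami}. There, few agents may be informed, but the protocol has a prescribed linear form. Neither line determines the best performance that can be achieved with fewer than $n$ links.

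With so few links, information can reach most followers only through the physical coupling. Signaling through a plant is what makes Witsenhausen's problem hard~\cite{Witsenhausen}. For that two-agent problem, strategies within a constant factor of the optimum are known~\cite{Grover}, and signaling schemes for one leader and one follower are developed in~\cite{Chen}. The closest results for large populations concern the spreading of one fixed bit from a few sources by noisy sampling. Lower bounds on the spreading time are proved in~\cite{Boczkowski}, and protocols that amplify a small bias in successive rounds are given in~\cite{Feinerman,DArchivio}. We borrow the idea of collective amplification from these protocols. In the present problem, however, the reference moves, signals cost energy, and the channel is the very quantity to be controlled.

For a fully actuated, long-run Gaussian version of the model in~\cite{Baharloo}, with an autonomous leader of spectral radius one, we show that the lack of links has the same price, up to a constant factor, as a delay of order $\log(n/m)/\log\log(n/m)$ in observing the leader. For $n^{1/2+\varepsilon}\le m=o(n)$ we find the exact asymptotic cost, and we prove that no linear strategy attains it.

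Section~\ref{sec:problem} states the problem and summarizes the contributions. Section~\ref{sec:main} contains the assumptions, the lower bounds, the strategies and the main theorems. Two examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}
\subsection{Notation}
We write $\mathbb N_k=\{1,\dots,k\}$ and $x_{a:b}=(x_a,\dots,x_b)$. The Euclidean and operator norms are denoted by $|\cdot|$, the maximum norm by $|\cdot|_\infty$, and the Frobenius norm by $|\cdot|_\Fr$. Also, $|x|_W^2=x^\intercal Wx$, and $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$. The spectral radius is $\rho(\cdot)$. Unless stated otherwise, a bar denotes the average over the $n$ followers, and $\breve x^i=x^i-\bar x$. The positive constants $C$ and $c$ may change from line to line. They depend only on the model matrices and on the parameters $\eta,K,\varepsilon$ when these have been fixed. The constant $C_0$ is similar but does not depend on $K$.

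\subsection{Dynamics}
The leader has state $x^0_t\in\mathbb R^d$, and follower $i\in\mathbb N_n$ has state $x^i_t\in\mathbb R^d$ and action $u^i_t\in\mathbb R^d$. For $t\ge1$,
\begin{align}
x^0_{t+1}&=A_0x^0_t+w^0_t,\label{eq:leader}\\
x^i_{t+1}&=Ax^i_t+Bu^i_t+D\bar x_t+w^i_t.\label{eq:follower}
\end{align}
The average $\bar x_t$ is the mean-field, and $e_t:=x^0_t-\bar x_t$ is the tracking error. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the initial states and the noises before time $t$.

\subsection{Information structure}
A communication graph is a fixed directed graph on $\{0,1,\dots,n\}$. Links have unlimited capacity and no delay, and agents may store and forward data. Thus,
\begin{equation}\label{eq:info}
u^i_t=g^i_t\big(x^k_{1:t}:k\in\mathcal N_i\big),
\end{equation}
where $g^i_t$ is measurable and $\mathcal N_i$ consists of $i$ and all agents with a directed path to $i$.

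We also consider the \emph{informed-minority} structure. In it, $m$ followers observe the history of the joint state $(x^0_t,\dots,x^n_t)$, and each of the others observes only its own history. A graph with at most $m$ links leaves at least $n-m$ followers without an incoming link. Hence, every strategy of the form~\eqref{eq:info} on such a graph is an informed-minority strategy. A strategy is called \emph{linear} if all its control laws are affine. The gains may depend on time and on the follower.

The expected cost at time $t$ is
\begin{align}
c_t&:=\E\Big[|\bar x_t-x^0_t|_F^2+\frac1n\sum_{i=1}^n\big(|x^i_t-x^0_t|_P^2+|u^i_t|_R^2\big)+\frac1{2n^2}\sum_{i,k=1}^n|x^i_t-x^k_t|_H^2\Big]\nonumber\\
&\phantom{:}=\E\Big[|e_t|_W^2+\frac1n\sum_{i=1}^n\big(|\breve x^i_t|_{P+H}^2+|u^i_t|_R^2\big)\Big],\qquad W:=P+F,\label{eq:cost}
\end{align}
where $F,P,R,H$ are symmetric. The cost of a strategy is $J:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tc_t$.

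\begin{Problem}\label{prob}
Let $J^*(n,m)$ be the infimum of $J$ over all graphs with at most $m$ links and all strategies~\eqref{eq:info}, and let $J_\lin(n,m)$ be the same infimum over linear strategies. Let $\underline J^*(n,m)$ and $\underline J_\lin(n,m)$ be their informed-minority counterparts. Find the behavior of these quantities when $m\ge1$ and
\[
L:=\log(n/m)\to\infty .
\]
\end{Problem}
All asymptotic notation refers to this limit. By the above discussion, $\underline J^*\le J^*$ and $\underline J_\lin\le J_\lin$.

\begin{Remark}
The dynamics and per-step cost are those of~\cite{Baharloo} when the matrices are time-invariant, the leader is a reference trajectory, and only relative states are penalized. The term $Ex^0_t$ of that model is absent from~\eqref{eq:follower}, since it would act as a noisy link to every follower. We allow memory, which the strategy of~\cite{Baharloo} also uses to estimate the mean-field.
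\end{Remark}

\subsection{Main challenges and contributions}
The first challenge is that a lower bound must cover arbitrary nonlinear signaling by non-identical followers. We compare two copies of the network and prove a limit on the speed at which their mean-fields can separate. The second challenge is to attain this speed. A signal from $m$ followers is far below the noise level of any single observer, so it must be amplified many times. We show that linear strategies can amplify only a bounded number of messages at once. We then construct a nonlinear strategy without this restriction, which works when $m\ge n^{1/2+\varepsilon}$ or when the minority observes the joint state. The outcome is stated in Theorems~\ref{thm:main} and~\ref{thm:unstable}.

\section{Main Results}\label{sec:main}
The following assumptions are in force throughout.

\begin{Assumption}\label{as:cost}
The matrices $W$ and $R$ are positive definite, and $P+H$ is positive semi-definite. No model matrix depends on $n$ or $m$.
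\end{Assumption}

\begin{Assumption}\label{as:noise}
The noises are mutually independent, zero-mean and Gaussian, with positive definite covariances $\Sigma_0$ for the leader and $\Sigma$ for the followers. The initial states have finite second moments and are independent of the noises.
\end{Assumption}

\begin{Assumption}\label{as:dynamics}
The matrices $B$ and $D$ are invertible, $A+D=A_0$, and $\rho(A_0)\ge1$.
\end{Assumption}

The identity $A+D=A_0$ says that, without noise, followers in consensus with the leader stay there at no cost. For $a\le t$, define the prediction error $\tilde x_{t|a}:=x^0_t-A_0^{t-a}x^0_a$. Then $\E|\tilde x_{t|a}|_W^2=V(t-a)$, where
\[
V(k):=\sum_{l=0}^{k-1}\TR\big(WA_0^l\Sigma_0(A_0^l)^\intercal\big).
\]
When $\rho(A_0)=1$, let $r$ be the size of the largest Jordan block of $A_0$ on the unit circle. Then $A_0^l=l^{r-1}(\sum_\lambda\lambda^lN_\lambda+o(1))$ as $l\to\infty$, with distinct unimodular $\lambda$ and nonzero matrices $N_\lambda$. The cross terms in $V$ average out, so that
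\[
V(k)/k^p\to v\in(0,\infty)\quad\text{as }k\to\infty,\qquad p:=2r-1 .
\]
In this case we also define
\begin{equation}\label{eq:tau}
\tau:=\frac{2L}{p\log L},\qquad \psi(a):=\frac1a\int_1^{1+a}x^p\,dx>1\quad(a>0).
\end{equation}

\subsection{A lower bound for all strategies}
Fix an informed-minority strategy with $J<\infty$, a time $t_0$ and an integer $j\ge1$. Run a second copy of the network, denoted by primes, under the same strategy. It has the same initial states, the same noises before $t_0$, and independent noises from $t_0$ on. Put
\[
\delta_t:=\bar x_t-\bar x'_t,\qquad \hat c:=\frac1{2j}\sum_{t=t_0}^{t_0+2j-1}c_t .
\]

\begin{Lemma}\label{lem:speed}
With a constant $C$ that depends only on the model matrices,
\[
\E\Big[\max_{t_0\le t\le t_0+2j}|\delta_t|^{2/(j+1)}\Big]\le Ce^{-L/(j+1)}(1+\hat c).
\]
\end{Lemma}

\begin{proof}
Let $\mathcal I$ be the set of the $m$ informed followers and $\mathcal U$ the set of the others. Put $y^i_s:=D\bar x_s+w^i_s$, so that $x^i_{s+1}=Ax^i_s+Bu^i_s+y^i_s$. Given $\mathcal F_{t_0}$, the action $u^i_t$ of a follower $i\in\mathcal U$ is a function of $y^i_{t_0:t-1}$ alone, and this function is the same in both copies.

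\emph{Step 1: a symmetric reference law.} Let $A_1:=A+\frac mnD$, and define
\[
\chi_{t_0}:=0,\qquad \chi_{s+1}:=A_1\chi_s+\frac1n\sum_{i\in\mathcal I}(Bu^i_s+w^i_s).
\]
By~\eqref{eq:follower}, the process $\hat x_s:=\bar x_s-\chi_s$ satisfies
\[
\hat x_{s+1}=A_1\hat x_s+\frac1n\sum_{i\in\mathcal U}(Bu^i_s+y^i_s).
\]
Hence, given $\mathcal F_{t_0}$, the vector $\mu_s:=D(\hat x_s+\hat x'_s)/2$ is a function of the paths $(y^i_{t_0:s-1},y'^i_{t_0:s-1})$, $i\in\mathcal U$. This function does not change if the two paths of any one follower are exchanged. Define
\begin{gather*}
h_s:=D\bar x_s-\mu_s=\tfrac12D(\chi_s+\chi'_s+\delta_s),\qquad
h'_s:=D\bar x'_s-\mu_s=\tfrac12D(\chi_s+\chi'_s-\delta_s),\\
\ell_t:=\sum_{s=t_0}^{t-1}\sum_{i\in\mathcal U}\Big[h_s^\intercal\Sigma^{-1}\big(w^i_s+\tfrac12h_s\big)+(h'_s)^\intercal\Sigma^{-1}\big(w'^i_s+\tfrac12h'_s\big)\Big].
\end{gather*}
The shifts $h_s,h'_s$ are determined before the noises of time $s$ are drawn. Therefore $d\mathbb Q:=e^{-\ell_t}d\mathbb P$ is a probability measure. Under $\mathbb Q$, the vectors $y^i_s-\mu_s=w^i_s+h_s$ and $y'^i_s-\mu_s=w'^i_s+h'_s$, for $i\in\mathcal U$ and $t_0\le s<t$, are i.i.d.\ and independent of $\mathcal F_{t_0}$, with the centered Gaussian density $\phi_\Sigma$. The conditional density of the paths under $\mathbb Q$ is thus
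\[
\prod_{s=t_0}^{t-1}\prod_{i\in\mathcal U}\phi_\Sigma(y^i_s-\mu_s)\,\phi_\Sigma(y'^i_s-\mu_s),
\]
which is invariant under each of the exchanges.

\emph{Step 2: self-normalization.} Let $\omega_i$ be coordinate $\alpha\in\mathbb N_d$ of $u^i_t-u'^i_t$, and set
\[
Z_{t,\alpha}:=\frac{(\sum_{i\in\mathcal U}\omega_i)^2}{4\sum_{i\in\mathcal U}\omega_i^2},\qquad 0/0:=0 .
\]
Exchanging the paths of follower $i\in\mathcal U$ changes the sign of $\omega_i$ and leaves $\omega_k$ unchanged for every other $k\in\mathcal U$. We can therefore use the classical argument for sign-symmetric sums~\cite{Efron}. Conditioning on the absolute values shows that $X:=\sum_{\mathcal U}\omega_i/(\sum_{\mathcal U}\omega_i^2)^{1/2}$ satisfies $\E_{\mathbb Q}e^{\lambda X}\le e^{\lambda^2/2}$. Averaging over a centered Gaussian $\lambda$ of variance $1/2$ gives $\E_{\mathbb Q}e^{X^2/4}\le\sqrt2$. Hence,
\begin{equation}\label{eq:Z}
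\E(Z_{t,\alpha}-\ell_t)_+\le\E e^{Z_{t,\alpha}-\ell_t}=\E_{\mathbb Q}e^{Z_{t,\alpha}}\le\sqrt2 .
\end{equation}

\emph{Step 3: a pathwise recursion.} Let $\hat w_s:=\frac1n\sum_{i\in\mathcal U}w^i_s$ and
\[
Y:=\frac mn+\sum_{s=t_0}^{t_0+2j-1}\Big[|\chi_s|^2+|\chi'_s|^2+|\hat w_s|^2+|\hat w'_s|^2+|\bar w_s-\bar w'_s|^2+\frac1n\sum_{\alpha=1}^d(Z_{s,\alpha}-\ell_s)_+\Big].
\]
The Cauchy--Schwarz inequality gives $\|\frac1n\sum_{\mathcal I}u^i_s\|^2\le C\frac mnc_s$. Together with~\eqref{eq:Z} and $|A_1|\le C$, this yields
\begin{equation}\label{eq:Y}
\E Y\le C^je^{-L}(1+\hat c).
\end{equation}
Put $\sigma_t^2:=\frac1n\sum_{i=1}^n|u^i_t-u'^i_t|^2$ and $I_t:=Y+\sum_{s=t_0}^t|\delta_s|^2$, so that $I_{t_0-1}=I_{t_0}=Y$. For $t_0\le t<t_0+2j$, the formulas for $h_s$ and $h'_s$ give $\ell_t\le CnI_{t-1}$, and so $Z_{t,\alpha}\le CnI_{t-1}$. Splitting the followers into $\mathcal I$ and $\mathcal U$, we obtain
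\[
|\bar u_t-\bar u'_t|^2\le2\sigma_t^2\Big(\frac mn+\frac4n\max_\alpha Z_{t,\alpha}\Big)\le C\sigma_t^2I_{t-1}.
\]
Since $\delta_{t+1}=A_0\delta_t+B(\bar u_t-\bar u'_t)+\bar w_t-\bar w'_t$, it follows that $I_{t+1}\le CI_t+C\sigma_t^2I_{t-1}$. As $I_t$ is nondecreasing, two applications give $I_{t+2}\le C(1+\sigma_t^2+\sigma_{t+1}^2)I_t$. By the inequality of arithmetic and geometric means,
\[
I_{t_0+2j}\le Y(CS)^j,\qquad S:=1+\frac1j\sum_{t=t_0}^{t_0+2j-1}\sigma_t^2,\qquad \E S\le C(1+\hat c).
\]
H\"older's inequality now gives $\E\big[I_{t_0+2j}^{1/(j+1)}\big]\le C(\E Y)^{1/(j+1)}(\E S)^{j/(j+1)}$, and the claim follows from~\eqref{eq:Y}.
\end{proof}

\begin{Lemma}\label{lem:lower}
For every informed-minority strategy with $J<\infty$ and every $j\ge1$,
\[
J\ge V(2j)\Big(1-C\sqrt{e^{-L/(j+1)}(1+J)}\Big)-C\sqrt{V(2j)}.
\]
\end{Lemma}

\begin{proof}
Let $t=t_0+2j$ and $X:=x^0_t-x'^0_t$. This vector is centered Gaussian, with $\E|X|_W^2=2V(2j)$ and $\E|X|_W^4\le12V(2j)^2$. The errors $e_t$ and $e'_t$ are i.i.d.\ given $\mathcal F_{t_0}$, so
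\[
2c_t\ge\E|e_t-e'_t|_W^2=\E|X-\delta_t|_W^2 .
\]
When $|\delta_t|\le1$, we have $|X-\delta_t|_W^2\ge|X|_W^2-C|X|_W$. The Cauchy--Schwarz inequality then gives
\[
c_t\ge V(2j)-CV(2j)\sqrt{\mathbb P(|\delta_t|>1)}-C\sqrt{V(2j)} .
\]
By Lemma~\ref{lem:speed} and Markov's inequality, $\mathbb P(|\delta_t|>1)\le Ce^{-L/(j+1)}(1+\hat c)$. Average over $t_0$ and use the concavity of the square root. The upper long-run average of $\hat c$ is at most $J$, which proves the claim.
\end{proof}

\subsection{A lower bound for linear strategies}
Linear strategies face a second limit. The feedback loop formed by the uninformed followers has determinant one, so it can have a very large gain in only a few directions. This is a finite-horizon analogue of Bode's sensitivity integral.

\begin{Lemma}\label{lem:linear}
If $\rho(A_0)=1$, then $\underline J_\lin\ge\big(\psi(\frac1{2d})-o(1)\big)v\tau^p$.
\end{Lemma}

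\begin{proof}
Fix $\eta\in(0,1)$ and an integer $K\ge3$. Put
\[
j:=\lfloor(1-\eta)\tau/2\rfloor-1,\qquad N:=\lceil K\tau\rceil,\qquad k_*:=2dK+1 .
\]
Consider a linear strategy with $J<\infty$ and any window of $N+1$ consecutive times, relabeled $0,\dots,N$. It suffices to bound the average cost in this window. Since $\psi(\frac1{2d})\le2^p$, we may assume that
\begin{equation}\label{eq:window}
\sum_{t=0}^Nc_t\le2^p(N+1)v\tau^p .
\end{equation}
Each state and action in the window is a linear combination of the noises in the window, plus an $\mathcal F_0$-measurable term. Let $M_{t,s}$ be the coefficient of $w^0_s$ in $\bar x_t$, for $1\le t\le N$ and $0\le s<N$, and let $M$ be the resulting block matrix. By independence,
\begin{equation}\label{eq:coef}
c_t\ge\sum_{s=0}^{t-1}\big|W^{1/2}(A_0^{t-1-s}-M_{t,s})\Sigma_0^{1/2}\big|_\Fr^2 .
\end{equation}
In particular, $|M|_\Fr\le L^C$.

\emph{Step 1: for each fixed $C'$ and large $L$, fewer than $k_*$ singular values of $M$ exceed $L^{-C'}$.}
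Let $\Theta^i$ be the coefficient matrix of $w^i_{0:N-1}$ in $(D\bar x_t)_{0\le t<N}$. The leader does not depend on $w^i$, so $\Theta^i$ is also its coefficient matrix in $(-De_t)_{0\le t<N}$. Hence $\sum_i|\Theta^i|_\Fr^2\le L^C$ by~\eqref{eq:window}. Let $\mathcal I'$ consist of the informed followers and those with $|\Theta^i|>1/2$. It has at most $mL^C$ elements.

For $i\notin\mathcal I'$, we have $u^i_{0:N-1}=G^iy^i_{0:N-1}$ plus an $\mathcal F_0$-measurable term, where $G^i$ is strictly block lower triangular. The coefficient matrix of $w^i_{0:N-1}$ in this vector is $G^i(I+\Theta^i)$. Since $|\Theta^i|\le1/2$, it follows that $|G^i|_\Fr^2\le C\sum_{t=0}^{N-1}\|u^i_t\|^2$. Thus $G:=\frac1n\sum_{i\notin\mathcal I'}G^i$ satisfies $|G|_\Fr^2\le CN\tau^p$. Define a linear map $\mathcal H$ on vectors $X_{1:N}\in\mathbb R^{dN}$, with $X_0:=0$, by
\[
(\mathcal HX)_{t+1}:=X_{t+1}-A_0X_t-B\sum_{s=0}^{t-1}G_{t,s}DX_s,\qquad 0\le t<N .
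\]
Then $\det\mathcal H=1$ and $|\mathcal H|_\Fr^2\le CN\tau^p$. By the dynamics of the mean-field, $\mathcal HM$ is the coefficient matrix of $w^0_{0:N-1}$ in $(\frac1n\sum_{i\in\mathcal I'}Bu^i_t)_{0\le t<N}$. The Cauchy--Schwarz inequality and~\eqref{eq:window} give $|\mathcal HM|_\Fr^2\le e^{-L}L^C$.

Suppose that $k_*$ singular values of $M$ exceed $L^{-C'}$. On the span of the corresponding left singular vectors, $\mathcal H$ has squared norm at most $e^{-L}L^{C+2C'}$. Hence $k_*$ squared singular values of $\mathcal H$ obey this bound. The product of the other squared singular values is at most $(C\tau^p)^{dN}$, by the inequality of arithmetic and geometric means. Therefore,
\[
0=\log(\det\mathcal H)^2\le-k_*L+\mathcal O(\log L)+dN\log(C\tau^p)\le(2dK-k_*+o(1))L,
\]
which is impossible for large $L$.

\emph{Step 2: the entries with a short lag are small.} Apply Lemma~\ref{lem:speed} with $t_0=s\le N-2j$. Here $\hat c\le C\tau^p$ and $e^{-L/(j+1)}\le L^{-p-\eta}$. By Markov's inequality, with probability at least $1/2$,
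\[
\max_{s\le t\le s+2j}|\delta_t|\le(CL^{-\eta})^{(j+1)/2}\le e^{-cL}.
\]
The vector $\delta_t$ is centered Gaussian, and its covariance is at least $2M_{t,s}\Sigma_0M_{t,s}^\intercal$. Also, $M_{t,s}=0$ for $t\le s$. Thus,
\begin{equation}\label{eq:lag}
|M_{t,s}|\le Ce^{-cL}\qquad\text{whenever } t\le s+2j\le N .
\end{equation}

\emph{Step 3: information is refreshed at only a few times.} Call $(t,s)$ \emph{active} if $t>s+2j$ and $|M_{t,s}|\ge1/L$, and assign to it the interval $[s,t-2j-1]$. Suppose that $k_*$ active pairs $(t_k,s_k)$ have disjoint intervals, listed from left to right. For $k<l$ we have $t_k\le s_l+2j\le N$, so~\eqref{eq:lag} applies to $M_{t_k,s_l}$. Choose in each block $M_{t_k,s_k}$ an entry of modulus at least $1/(dL)$. The rows and columns of these entries form a $k_*\times k_*$ submatrix of $M$. All its entries are at most $L^C$ in modulus, and those above the diagonal are at most $Ce^{-cL}$. For large $L$, its determinant has modulus at least $\frac12(dL)^{-k_*}$, so all its singular values exceed $L^{-C'}$ for a fixed $C'$. The same is then true of $k_*$ singular values of $M$, contrary to Step~1.

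Consequently, some set of at most $k_*-1$ integers meets all active intervals. Indeed, repeatedly select the smallest right endpoint and discard the intervals containing it; the selected intervals are disjoint. Add $-1$ to this set. For $2j\le t\le N-2j$, let $a(t)$ be its largest element not exceeding $t-2j-1$. No pair $(t,s)$ with $s>a(t)$ is active. In view of~\eqref{eq:lag}, this gives $|M_{t,s}|\le1/L$ for $a(t)<s<t$. By~\eqref{eq:coef} and the triangle inequality,
\[
\sqrt{c_t}\ge\sqrt{V(t-1-a(t))}-C\sqrt N/L,
\]
and so $c_t\ge(1-o(1))\,v\,(t-1-a(t))^p$.

There are at least $(K-2)\tau$ such times $t$. They form at most $k_*$ runs on which $a(t)$ is constant, and on each run $t-1-a(t)$ takes the values $2j,2j+1,\dots$ in turn. A run of length $l$ contributes at least $(1-o(1))v\int_{2j-1}^{2j-1+l}x^pdx$. This integral is convex and increasing in $l$, so
\[
\frac1{N+1}\sum_{t=0}^Nc_t\ge(1-o(1))\,v\tau^p\,\frac{k_*}K\int_{1-\eta}^{1-\eta+(K-2)/k_*}x^p\,dx .
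\]
The error term is uniform over windows and strategies. As $K\to\infty$ and $\eta\to0$, the factor following $v\tau^p$ tends to $\psi(\frac1{2d})$.
\end{proof}

\subsection{The proposed strategies}
We use the graph with one link from the leader to each follower in $\mathbb N_m$. At time $t+1$, every follower can compute
\[
o^i_t:=D^{-1}(x^i_{t+1}-Ax^i_t-Bu^i_t)=\bar x_t+D^{-1}w^i_t .
\]
All strategies below have the form
\begin{equation}\label{eq:inner}
Bu^i_t=f^i_t-\sum_{l=2}^{t}\frac{(-A)^l}{l!}\big(x^i_{t+1-l}-o^i_{t+1-l}\big).
\end{equation}
The sum keeps the followers together, and the \emph{signal} $f^i_t$ remains to be chosen. We call $\frac1n\sum_i\|f^i_t\|^2$ the \emph{energy} at time $t$, and $b_t:=\bar x_{t+1}-A_0\bar x_t$ the \emph{drift}. At time $t+2$, follower $i$ knows
\begin{equation}\label{eq:reading}
q^i_t:=o^i_{t+1}-A_0o^i_t=b_t+\xi^i_t,\qquad \xi^i_t:=D^{-1}w^i_{t+1}-A_0D^{-1}w^i_t .
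\end{equation}
For each $t$, the vectors $\xi^i_t$ are i.i.d., centered Gaussian, and independent of the leader.

\begin{Lemma}\label{lem:inner}
Under~\eqref{eq:inner}, $b_t=\bar f_t+\nu_t$ with $\|\nu_t\|\le C/\sqrt n$, and
\[
J\le C+\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Big(\E|e_t|_W^2+\frac Cn\sum_{i=1}^n\|f^i_t\|^2\Big).
\]
\end{Lemma}

\begin{proof}
Note that $x^i_t-o^i_t=\breve x^i_t-D^{-1}w^i_t$. Define
\[
\nu^i_t:=w^i_t+\sum_{l=2}^t\frac{(-A)^l}{l!}D^{-1}w^i_{t+1-l},\qquad \nu_t:=\frac1n\sum_{i=1}^n\nu^i_t .
\]
The vectors $\nu^i_t$ are centered and independent across followers, with $\|\nu^i_t\|\le C$. Averaging~\eqref{eq:follower} gives the first claim. Subtracting the average gives
\[
\sum_{l=0}^t\frac{(-A)^l}{l!}\breve x^i_{t+1-l}=f^i_t-\bar f_t+\nu^i_t-\nu_t .
\]
The filter on the left has generating function $e^{-\lambda A}$. Its inverse $e^{\lambda A}$ has absolutely summable coefficients. By Young's convolution inequality, the long-run average of $\frac1n\sum_i\|\breve x^i_t\|^2$ is at most $C$ times one plus the average energy. By~\eqref{eq:inner}, the same holds for $\frac1n\sum_i\|u^i_t\|^2$. The second claim now follows from~\eqref{eq:cost}.
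\end{proof}

\emph{Pulses.} Let $j\ge1$ and $\gamma:=e^{L/(2j)}$, so that $\gamma^{2j}=n/m$. Our choices of $j$ will make $\gamma\to\infty$, so we assume $\gamma\ge3|A_0|^2$. Then $\Gamma:=\sum_{l=0}^j\gamma^{-l}A_0^{2l}$ satisfies $|\Gamma^{-1}|\le2$. A \emph{pulse} launched at time $a$ with payloads $\theta^1,\dots,\theta^m$ occupies the times $a,a+2,\dots,a+2j$. Its signals are
\begin{equation}\label{eq:pulse}
f^i_a=\begin{cases}\gamma^j\Gamma^{-1}\theta^i,&i\le m,\\0,&i>m,\end{cases}
\qquad f^i_{a+2l}=\gamma q^i_{a+2l-2}\quad(i\in\mathbb N_n,\ l\in\mathbb N_j).
\end{equation}
Let $\theta:=\frac1m\sum_{i\le m}\theta^i$. The \emph{nominal drift} of the pulse is $\gamma^{l-j}\Gamma^{-1}\theta$ at time $a+2l$, $0\le l\le j$, and zero at other times. The \emph{displacement} caused at time $t$ by a nominal drift $(z_s)$ is $\sum_{s<t}A_0^{t-1-s}z_s$.

\begin{Lemma}\label{lem:pulse}
A pulse has the following properties.
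\begin{enumerate}
\item $\sum_{l=0}^j\|b_{a+2l}-\gamma^{l-j}\Gamma^{-1}\theta\|\le C$, whatever the payloads.
\item Its displacement equals $A_0^{t-a-2j-1}\theta$ for $t>a+2j$, and has norm at most $C|\theta|/\gamma$ for $t\le a+2j$.
\item Its total energy is at most $C(j\gamma^2+\max_i\|\theta^i\|^2)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $b_a=\gamma^{-j}\Gamma^{-1}\theta+\nu_a$ and $b_{a+2l}=\gamma b_{a+2l-2}+\gamma\bar\xi_{a+2l-2}+\nu_{a+2l}$. The $l$th term in the first claim is therefore at most $C\gamma^l/\sqrt n\le C\gamma^{l-j}$. For $t>a+2j$, the second claim follows from the definition of $\Gamma$. For smaller $t$, the displacement is bounded by $2|\theta|\sum_{l<j}(|A_0|^2/\gamma)^{j-l}$. Finally, the energy at time $a$ is at most $4\max_i\|\theta^i\|^2$, and that at time $a+2l$ is at most $C\gamma^2+C\gamma^{2(l-j)}\|\theta\|^2$.
\end{proof}

\emph{Frames.} A time is \emph{idle} if all signals vanish. Time $1$ is idle. The remaining times are divided into identical frames of length $N$, where $2j+2\le N=\mathcal O(\log n)$, and the last time of each frame is idle. Within a frame, we count time from $0$. Each frame starts with a \emph{reset pulse}, launched at time $0$ with payloads
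\[
\theta^i:=A_0^{2j+1}(x^0_0-A_0o^i_{-1})=A_0^{2j+1}(e_0+\nu_{-1}-A_0D^{-1}w^i_{-1}).
\]
Every time not occupied by this pulse is idle or belongs to one further transmission. By~\eqref{eq:reading}, transmissions that occupy different times do not interfere. Let $z_t$ be the nominal drift of the further transmissions, zero at all other times, and let $\Delta_t$ be its displacement:
\[
\Delta_0=0,\qquad \Delta_{t+1}=A_0\Delta_t+z_t .
\]
The frame is \emph{accurate} if $\sum_t\|b_t-z_t\|\le C$, where the sum runs over the times not occupied by the reset pulse. Idle times contribute at most $CN/\sqrt n\le C$ to this sum.

Since $e_t=A_0^te_0+\tilde x_{t|0}-\sum_{s=0}^{t-1}A_0^{t-1-s}b_s$, Lemma~\ref{lem:pulse} shows that, in an accurate frame,
\begin{equation}\label{eq:frame}
e_t=\tilde x_{t|0}-\Delta_t+\varrho_t+\mathbf 1_{\{t\le2j\}}\big(A_0^te_0+\mathcal O(|\theta|/\gamma)\big),\qquad 0\le t\le N .
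\end{equation}
Here $\theta$ is the mean payload of the reset pulse. Each remainder $\varrho_t$ has the form $\sum_{l=0}^NA_0^lX_l$ with $\sum_l\|X_l\|\le C$, whatever $e_0$ is.

In the next three lemmas, $\rho(A_0)=1$. Fix $\eta\in(0,\frac1{4r})$ and an integer $K\ge1$, and let $j$ be the least even integer with $2j\ge(1+\eta)\tau$. Then $\gamma^2=L^{p/(1+\eta)+o(1)}$, so that, for large $L$,
\begin{equation}\label{eq:gamma}
\gamma^2=o(\tau^p),\qquad \gamma\ge L^{r-3/4}.
\end{equation}

\begin{Lemma}\label{lem:frame}
Suppose that the frames are accurate, that $Kj\le N=\mathcal O(\tau)$, and that the further transmissions use energy $o(\tau^{p+1})$ per frame. Suppose also that there are deterministic times $a(t)\ge0$, with $0\le t-a(t)\le4j$, such that
\begin{equation}\label{eq:goal}
\big\|\Delta_t-A_0^{t-a(t)}\tilde x_{a(t)|0}\big\|
\end{equation}
is $o(\tau^{p/2})$ uniformly in $0\le t\le N$ and is $\mathcal O(1)$ at $t=N$. Then
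\[
J\le\frac1N\sum_{t=0}^{N-1}V(t-a(t))+\Big(\frac{C_0}K+o(1)\Big)\tau^p .
\]
\end{Lemma}

\begin{proof}
We have $\tilde x_{t|0}-A_0^{t-a}\tilde x_{a|0}=\tilde x_{t|a}$ and $\|A_0^l\tilde x_{t|a}\|^2\le C_0V(l+t-a)$. Also, $|A_0^l|=\mathcal O(\tau^{r-1})=o(\tau^{p/2})$ for $l=\mathcal O(\tau)$. Hence~\eqref{eq:frame} at $t=N$ gives $\|A_0^le_N\|\le C_0\tau^{p/2}$ for $l\le2j+1$ and large $L$. The error $e_N$ is the initial error of the next frame. From the second frame on, the reset payloads therefore satisfy $\|\theta^i\|=\mathcal O(\tau^{p/2})$, and the reset pulse uses energy $\mathcal O(j\gamma^2+\tau^p)=o(\tau^{p+1})$. In these frames,~\eqref{eq:frame} gives
\[
\E|e_t|_W^2\le C_0\tau^p\quad(t\le2j),\qquad \E|e_t|_W^2=V(t-a(t))+o(\tau^p)\quad(t>2j).
\]
The first case covers a fraction at most $3/K$ of the frame. The first frame has finite cost, and Lemma~\ref{lem:inner} completes the proof.
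\end{proof}

\begin{Lemma}\label{lem:linupper}
There is a linear strategy with $J\le\big((1+\eta)^p\psi(\frac12)+C_0/K+o(1)\big)v\tau^p$.
\end{Lemma}

\begin{proof}
Let $h:=j+1$, which is odd, and $N:=(K+2)h$. For $k\in\mathbb N_K$, launch a pulse at time $kh$, with the payload $A_0^{2j+1}\tilde x_{kh|(k-1)h}$ for all $i\le m$. Count the reset pulse as pulse $0$. Consecutive pulses occupy times of opposite parity, and pulse $k$ ends at time $(k+2)h-2$, before pulse $k+2$ starts. Thus no time is used twice, and time $N-1$ is idle.

The payloads of the further pulses have mean square $\mathcal O(\tau^p)$. By Lemma~\ref{lem:pulse} and~\eqref{eq:gamma}, the frame is accurate and these pulses use energy $o(\tau^{p+1})$. Let $a(t)$ be the launch time of the last pulse that ended before $t$, or $0$ if there is none. The displacements of the completed further pulses add up to $A_0^{t-a(t)}\tilde x_{a(t)|0}$. Those still in progress contribute $\mathcal O(\tau^{p/2}/\gamma)$ to~\eqref{eq:goal}, and none is in progress at $t=N$. Lemma~\ref{lem:frame} therefore applies.

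Within a frame, $t-a(t)$ runs $K$ times through $2h-1,\dots,3h-2$ and is otherwise at most $2h-1$. Since $V$ is increasing, the average of $V(t-a(t))$ is at most
\[
\frac1h\sum_{l=2h-1}^{3h-2}V(l)=\big((1+\eta)^p\psi(\tfrac12)+o(1)\big)v\tau^p .\qedhere
\]
\end{proof}

To remove the factor $\psi(\frac12)$, many messages must be amplified at once. We let the followers iterate the map $z\mapsto\kappa\sin z$ with a large $\kappa$. It expands small signals and discards multiples of $2\pi$, so each message leaves the loop after it has moved the population. The linked followers select the orbit by small perturbations. Prescribing the symbols of a chaotic orbit in this way is an idea of Hayes, Grebogi and Ott~\cite{Hayes}. The symbols themselves are chosen by error feedback, as in sigma-delta quantization.

\begin{Lemma}\label{lem:nonlinear}
Fix $\varepsilon>0$. If $m\ge n^{1/2+\varepsilon}$, there is a strategy on the above graph with
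\[
J\le\big((1+\eta)^p+C_0/K+o(1)\big)v\tau^p .
\]
Under the informed-minority structure, the same bound is attainable for every $m\ge1$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the schedule.} For $0\le k\le K$, \emph{stream} $k$ occupies the times $a_k+2l$, $0\le l<2j$, where $a_k:=1+k(2j+1)$. Let $N:=a_K+4j$. The streams and the reset pulse occupy disjoint times, and time $N-1$ is idle. The times with $l\ge j$ are called \emph{delivery times}. The first is $2j+1$, the last is $N-2$, and consecutive ones are $2$ or $3$ steps apart.

Let $\kappa:=2\gamma$. Each delivery time $t$ carries a symbol $\beta_t\in2\pi\mathbb Z^d$ with $|\beta_t|_\infty\le\kappa/4$. The symbol is a function of $x^0_{0:t-2j}$, specified in Step~3. At all other times, $\beta_t:=0$.

\emph{Step 2: one stream.} In this step we index the variables of a stream by $l$ instead of $a_k+2l$, and put $\beta_l:=0$ unless $j\le l<2j$. Scalar functions act coordinatewise. The map $\Psi_l(z):=\beta_l+\arcsin(z/\kappa)$ sends the cube $\{|z|_\infty\le\kappa/2\}$ into itself. On this cube it is $\gamma^{-1}$-Lipschitz and satisfies $\kappa\sin\Psi_l(z)=z$. Define the nominal drift
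\begin{equation}\label{eq:orbit}
z_l:=\Psi_l\circ\Psi_{l+1}\circ\dots\circ\Psi_{l+j}(0),\qquad 0\le l<2j .
\end{equation}
The same formula gives $z_{-1}=0$. The linked followers know $z_l$ at step $l$, because each symbol is available $2j$ time steps in advance. The vectors $z_l$ and $\kappa\sin z_{l-1}$ are the images of $\beta_{l+j}$ and $0$ under $\Psi_l\circ\dots\circ\Psi_{l+j-1}$. Hence,
\begin{equation}\label{eq:inject}
|z_l-\kappa\sin z_{l-1}|_\infty\le\kappa\gamma^{-j},\qquad\text{and also}\qquad |z_l-\beta_l|_\infty\le\pi/6 .
\end{equation}
Let $\xi$ have the law of $\xi^i_t$, and define $\varphi(q)_\alpha:=\kappa\sin(q_\alpha)/\E\cos\xi_\alpha$ for $\alpha\in\mathbb N_d$. The function $\varphi$ is bounded by $C\gamma$ and is $C\gamma$-Lipschitz, and $\E\varphi(z+\xi)=\kappa\sin z$. The signals are
\begin{equation}\label{eq:stream}
f^i_l=\varphi(q^i_{l-1})+\mathbf 1_{\{i\le m\}}\frac nm\big(z_l-\kappa\sin z_{l-1}\big),
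\end{equation}
with the first term omitted for $l=0$. By~\eqref{eq:inject} and $\gamma^{2j}=n/m$, the energy at each time is at most $C\gamma^2=o(\tau^p)$.

We have $b_0-z_0=\nu_0$. For $l\ge1$, we have $b_l-z_l=E_l+\nu_l$, where
\[
E_l:=\frac1n\sum_{i=1}^n\varphi(b_{l-1}+\xi^i_{l-1})-\kappa\sin z_{l-1}.
\]
Replacing $b_{l-1}$ by $z_{l-1}$ changes $E_l$ by at most $C\gamma|b_{l-1}-z_{l-1}|$. After this replacement, the summands are i.i.d.\ with mean $\kappa\sin z_{l-1}$, given the path of the leader. Therefore,
\begin{equation}\label{eq:error}
\|E_l\|\le C\gamma\|b_{l-1}-z_{l-1}\|+C\gamma/\sqrt n .
\end{equation}
By induction, $\|b_l-z_l\|\le(C\gamma)^{2j}/\sqrt n=C^{2j}\sqrt n/m$. Since $j=o(\log n)$, this is at most $n^{-\varepsilon+o(1)}$ when $m\ge n^{1/2+\varepsilon}$. The frame is then accurate.

If the followers in $\mathbb N_m$ observe the joint state, they can compute $E_l$ at step $l$ and subtract $\frac nmE_l$ from their signals~\eqref{eq:stream}. Then $b_l-z_l=\nu_l$, so the frame is accurate for every $m\ge1$. By~\eqref{eq:error}, $\|E_l\|\le C\gamma/\sqrt n$. Thus $\frac nm\|E_l\|^2\le C\gamma^2$, and the energy bound is preserved.

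\emph{Step 3: the symbols.} We return to indexing by time. For a delivery time $t$, let $\zeta_t:=A_0^{2j+1}\tilde x_{t-2j|0}$. Let $\hat z_s$ and $\hat\Delta_{t+1}$ be the values that $z_s$ and $\Delta_{t+1}$ would take if all symbols at times $t$ and later were zero. Both $\zeta_t$ and $\hat\Delta_{t+1}$ are functions of $x^0_{0:t-2j}$. Let $\beta_t$ be the point of $2\pi\mathbb Z^d$ nearest to $\zeta_t-\hat\Delta_{t+1}$, with ties broken by a fixed rule. If its maximum norm exceeds $\kappa/4$, declare an \emph{overflow} and set $\beta_t:=0$ instead.

For $s<t$, put $k:=\lfloor(t-1-s)/2\rfloor$. If $k\ge j$, or if $s$ belongs to no stream, then $z_s=\hat z_s$. Otherwise, the outer $k+1$ maps in~\eqref{eq:orbit} are the same for $z_s$ and $\hat z_s$. The range of the innermost of these has diameter at most $\pi/3$, and the other $k$ are contractions. In all cases,
\begin{equation}\label{eq:memory}
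|z_s-\hat z_s|_\infty\le\frac\pi3\gamma^{-\lfloor(t-1-s)/2\rfloor}\quad(s<t),\qquad |z_t-\hat z_t-\beta_t|_\infty\le\frac\pi3 .
\end{equation}
Summing with the weights $|A_0|^{t-s}$ gives
\begin{equation}\label{eq:provisional}
|\Delta_{t+1}-\hat\Delta_{t+1}-\beta_t|\le C .
\end{equation}
Hence $|\Delta_{t+1}-\zeta_t|\le C$ if there is no overflow at $t$. In that case, let $t'$ be the next delivery time. By~\eqref{eq:inject}, $\Delta_{t'+1}=A_0^{t'-t}\zeta_t+\beta_{t'}+\mathcal O(1)$. Applying~\eqref{eq:provisional} at $t'$, we obtain
\[
\zeta_{t'}-\hat\Delta_{t'+1}=A_0^{2j+1}\tilde x_{t'-2j\,|\,t-2j}+\mathcal O(1).
\]
At the first delivery time, the corresponding vector is $A_0^{2j+1}w^0_0$. Up to and including the first overflow, the vectors being rounded thus have norm at most $C\tau^{r-1}(1+\max_{0\le s<N}|w^0_s|)$. By~\eqref{eq:gamma}, no overflow occurs if this maximum is at most $L^{1/5}$ and $L$ is large. The complementary event has probability at most $CNe^{-cL^{2/5}}$. Moreover, $|\Delta_t|\le L^C$ always, and $\zeta_t$ is Gaussian with $\|\zeta_t\|\le L^C$. It follows that
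\[
\|\Delta_{t+1}-\zeta_t\|\le C\qquad\text{at every delivery time } t .
\]

For $t\le2j+1$, put $a(t):=0$. Then $|\Delta_t|\le C$ by~\eqref{eq:memory} at the first delivery time, where $\hat z=0$. For $t>2j+1$, let $a(t)+2j$ be the last delivery time before $t$. The last display and~\eqref{eq:inject} show that~\eqref{eq:goal} is $\mathcal O(1)$ for all $t\le N$. Since $t-a(t)\le2j+3$, Lemma~\ref{lem:frame} gives the result.
\end{proof}

\subsection{Solution of Problem~\ref{prob}}

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:cost}--\ref{as:dynamics} hold with $\rho(A_0)=1$, and let $\tau$ and $\psi$ be given by~\eqref{eq:tau}. Let $m\ge1$ and $n/m\to\infty$.
\begin{enumerate}
\item The optimal cost with $m$ links satisfies
\[
(1-o(1))\,v\tau^p\le J^*(n,m)\le\big(\psi(\tfrac12)+o(1)\big)v\tau^p .
\]
\item If $m\ge n^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$, then
\[
J^*(n,m)=(1+o(1))\,v\left(\frac{2\log(n/m)}{p\log\log(n/m)}\right)^p .
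\]
The same formula holds for $\underline J^*(n,m)$ without this condition on $m$.
\item The best linear strategies satisfy
\[
\big(\psi(\tfrac1{2d})-o(1)\big)v\tau^p\le\underline J_\lin(n,m)\le J_\lin(n,m)\le\big(\psi(\tfrac12)+o(1)\big)v\tau^p .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Fix $\eta\in(0,1)$ and let $j:=\lfloor(1-\eta)\tau/2\rfloor-1$. For any informed-minority strategy with $J\le v\tau^p$, we have $e^{-L/(j+1)}(1+J)\le CL^{-\eta}$. Lemma~\ref{lem:lower} then gives $J\ge((1-\eta)^p-o(1))v\tau^p$. As $\eta$ is arbitrary,
\[
J^*\ge\underline J^*\ge(1-o(1))v\tau^p .
\]
The lower bound in part~3 is Lemma~\ref{lem:linear}. The upper bounds follow from Lemmas~\ref{lem:linupper} and~\ref{lem:nonlinear}, by letting first $L\to\infty$ and then $K\to\infty$ and $\eta\to0$.
\end{proof}

\begin{Theorem}\label{thm:unstable}
Let Assumptions~\ref{as:cost}--\ref{as:dynamics} hold with $\rho(A_0)>1$. For $m\ge1$ and sufficiently large $n/m$,
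\[
e^{c\sqrt{\log(n/m)}}\le\underline J^*(n,m)\le J^*(n,m)\le J_\lin(n,m)\le e^{C\sqrt{\log(n/m)}} .
\]
\end{Theorem}

\begin{proof}
Let $j:=\lfloor\sqrt L\rfloor-1$. If $J\le e^{\sqrt L/2}$, then $e^{-L/(j+1)}(1+J)\to0$, and Lemma~\ref{lem:lower} gives $J\ge V(2j)/2\ge c\rho(A_0)^{4j}$. This proves the lower bound. For the upper bound, use frames of length $N=2j+2$ that contain only the reset pulse. They are accurate, with $\Delta_t=0$. By~\eqref{eq:frame}, $\|e_N\|\le C^j$ whatever $e_0$ is. From the second frame on, all tracking errors and payloads thus have mean square at most $C^j$. Lemmas~\ref{lem:inner} and~\ref{lem:pulse} give $J\le C\gamma^2+C^j$, where $\gamma^2=e^{L/j}\le e^{C\sqrt L}$.
\end{proof}

For $d=1$ and $A_0=1$, we have $p=1$, $v=(P+F)\Sigma_0$ and $\psi(\frac1{2d})=\psi(\frac12)=\frac54$. Theorem~\ref{thm:main} then takes the following form.

\begin{Corollary}\label{cor}
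Let Assumptions~\ref{as:cost}--\ref{as:dynamics} hold with $d=1$ and $A_0=1$. As $L=\log(n/m)\to\infty$,
\begin{align*}
J_\lin(n,m)&=\big(\tfrac52+o(1)\big)(P+F)\Sigma_0\,\frac L{\log L}&&\text{for } m\ge1,\\
J^*(n,m)&=(2+o(1))(P+F)\Sigma_0\,\frac L{\log L}&&\text{for } m\ge n^{1/2+\varepsilon}.
\end{align*}
\end{Corollary}

\begin{Remark}
Two benchmarks put Corollary~\ref{cor} in perspective. With no link, the followers are independent of the leader's noise, so $c_t\ge V(t-1)$ and $J=\infty$. If only the $m$ linked followers act, then $\frac1n\sum_i|u^i_t|^2\ge\frac nm|\bar u_t|^2$. The cost is then at least that of a scalar regulator with control weight $Rn/m$, which is of order $\sqrt{n/m}$. The exponential improvement over this value requires the help of the followers that have no link.
\end{Remark}

\begin{Remark}
The results are asymptotic, and the error terms in the proofs decay slowly. In addition, the cost~\eqref{eq:cost} penalizes average energy. The proposed strategies exploit this: a linked follower may spend of the order of $n/m$ times the average.
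\end{Remark}

\section{Examples}\label{sec:examples}
\textbf{Example 1:} Consider a scalar network adapted from the second example of~\cite{Baharloo}, with
\begin{gather*}
A_0=1,\quad A=0.95,\quad D=0.05,\quad B=0.5,\quad \Sigma_0=\Sigma=0.02,\\
P=20,\quad F=60,\quad R=100,\quad H=0.5 .
\end{gather*}
Here $v=1.6$. With a single link, the best linear cost is $(4+o(1))\log n/\log\log n$, and no strategy costs less than $(3.2-o(1))\log n/\log\log n$. With $m=\lceil n^{3/4}\rceil$ links, the optimal cost is $(0.8+o(1))\log n/\log\log n$, whereas the best linear cost is $(1+o(1))\log n/\log\log n$. The leading terms do not depend on $B$, $D$, $R$, $H$ or $\Sigma$.

\textbf{Example 2:} Let $d=2$, and let the leader be a double integrator with $A_0=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. Take any fully actuated followers satisfying Assumptions~\ref{as:cost}--\ref{as:dynamics}. Then $p=3$ and $v=W_{11}(\Sigma_0)_{22}/3$. For $n^{1/2+\varepsilon}\le m=o(n)$,
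\[
J^*(n,m)=\Big(\frac8{81}+o(1)\Big)W_{11}(\Sigma_0)_{22}\Big(\frac L{\log L}\Big)^3 .
\]
Since $\psi(\frac14)=369/256$, linear strategies asymptotically cost at least $44\%$ more.

\section{Conclusions}\label{sec:conclusions}
We studied a fully actuated Gaussian leader-follower team whose communication graph is far from connected. For a leader of spectral radius one, the optimal cost has the order of the leader's prediction error over $\log(n/m)/\log\log(n/m)$ steps, even with one link. The leading constant was found when $m\ge n^{1/2+\varepsilon}$, and for every $m\ge1$ when $m$ followers observe the joint state. In both cases it can be attained only by nonlinear strategies. For an exponentially unstable leader, the cost still grows more slowly than any power of $n/m$.

The leading constant of $J^*(n,m)$ remains open for $m\le n^{1/2+o(1)}$, where Theorem~\ref{thm:main} determines it only within the factor $\psi(\frac12)$. The obstacle is that the chaotic loop also amplifies the noise of the mean-field, which a few linked followers cannot measure accurately. Other open cases include underactuated followers, singular coupling matrices, individual energy constraints, and controlled leaders.

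\end{document}
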